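\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathsf C}
\newcommand{\KK}{\mathsf K}
\newcommand{\SV}{\mathsf{S5}}
\newcommand{\EL}{\mathcal L_{\mathrm{EL}}}
\newcommand{\hK}{\hat K}
\newcommand{\CTL}{\mathrm{CTL}^*}
\newcommand{\CTLK}{\mathrm{CTL}^*\mathrm K_n}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Plan}{\mathrm{Plan}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Force}{\mathrm{Force}}
\newcommand{\tp}{\mathrm{top}}
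\newcommand{\XS}[1]{\ensuremath{#1}\textsc{-Expspace}}
\newcommand{\XT}[1]{\ensuremath{#1}\textsc{-Exptime}}

\title{The Complexity of Every Epistemic Goal in Propositional\\ Epistemic Planning, and Tight Bounds for Protocol Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aucher, Maubert and Pinchinat showed that epistemic planning with propositional events is in \XT{(k+1)} for goals of modal depth $k$. We determine its complexity for each individual goal of epistemic logic, both for arbitrary accessibility relations and for S5. Atom-free existential goals are solvable in polynomial time. Up to equivalence, every other goal is \XS{r}-complete, where $r$ is the least number of alternations between possibility and knowledge needed to express it. Over S5 we also show that decidability extends to no further goal written with common knowledge or fixed points: each such goal that is not equivalent to a plain epistemic formula has an undecidable planning problem. Finally, we extend their \XT{\max(2,k+1)} bound for epistemic protocol synthesis from bounded depth to bounded alternation, and prove it optimal, already for two S5 agents.
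\end{abstract}

\section{Introduction}

Epistemic planning asks for a sequence of events that brings a group of agents to a prescribed state of knowledge. When events are described in Dynamic Epistemic Logic (DEL) the problem is undecidable \cite{BA11,AB13}, even with preconditions of modal depth one and no postconditions \cite{Ach26}. It is decidable when all preconditions and postconditions are propositional \cite{YWL13}. For this case Aucher, Maubert and Pinchinat \cite{AMP14} gave a \XT{(k+1)} procedure for goals of depth $k$, and a \XT{\max(2,k+1)} procedure that synthesizes protocols from epistemic temporal specifications. They asked whether these bounds are optimal. Later work extended decidability to other specifications and to games \cite{DPS18,MPS19}; see \cite{BCPS20} for a survey. Tight bounds are known for neighbouring problems, namely first-order logic on automatic structures \cite{Kus09}, uniform strategies \cite{BMP15}, and model checking knowledge and time \cite{BMM24}. These bounds describe the hardest formulas of a syntactic class, and leave the cost of a given formula undetermined.

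In this paper we determine the complexity of propositional epistemic planning for every epistemic goal, over arbitrary relations and over equivalence relations (S5). Apart from a family of trivial goals, the problem is \XS{r}-complete, where $r$ is a computable semantic invariant of the goal that we call its \emph{rank}. The rank can be much smaller than the depth: for instance, $(K_aK_b)^jp$ is \textsc{Expspace}-complete for every $j\geq1$. Over S5 we complete the classification for the whole modal $\mu$-calculus, by showing that every goal not expressible in plain epistemic logic is undecidable. We also answer the question of \cite{AMP14}. At depth $k$, planning is \XS{k}-complete and protocol synthesis is \XT{\max(2,k+1)}-complete, already for two S5 agents. Our upper bounds use known automata constructions. The main new tool, Proposition~\ref{prop-switch}, turns any two worlds witnessing that a goal needs $r$ alternations into a reduction from an \XS{r}-complete problem. It is an analogue for finite automata of the theorem of Ash and Knight on pairs of recursive structures \cite{AK90}.

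\section{DEL models}

We fix a finite nonempty set of agents. The language $\EL$ is built from atoms, $\top$ and $\bot$ with $\neg$, $\wedge$, $\vee$ and a possibility operator $\hK_i$ for each agent $i$. Knowledge is defined by $K_i\varphi=\neg\hK_i\neg\varphi$. The \emph{depth} of a formula is its maximal number of nested epistemic operators.

\begin{definition}
An \emph{epistemic model} over a finite set $AP$ of atoms consists of a finite set of worlds, a binary relation $R_i$ for each agent $i$, and a valuation (a subset of $AP$) for each world. The formula $\hK_i\varphi$ holds at $w$ if $\varphi$ holds at some world of $R_i(w)=\{w'\mid wR_iw'\}$.
\end{definition}

\begin{definition}
A \emph{propositional event model} consists of a finite set of events, a binary relation $R_i$ for each agent $i$, and propositional formulas $\mathrm{pre}(e)$ and $\mathrm{post}(e)(p)$ for each event $e$ and each $p\in AP$.
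\end{definition}

All event models below are propositional. An epistemic model $\M$ and an event model $\E$ generate a set of \emph{histories}. Each world is a history, with its valuation. If a history $h$ has a valuation $\nu\models\mathrm{pre}(e)$, then $he$ is a history with valuation $\{p\mid\nu\models\mathrm{post}(e)(p)\}$. Two histories are $R_i$-related if they have the same length and are $R_i$-related letter by letter. The histories with $n$ events form the $n$-fold update product $\M\E^n$, and $\M\E^*$ is the union of these models.

Throughout, $\C$ is either $\KK$, the class of all epistemic and event models, or $\SV$, the class of those whose relations are equivalences. If $\M$ and $\E$ are in $\C$, so is each $\M\E^n$. Two formulas are \emph{equivalent} if they agree at all worlds of all (finite) epistemic models in $\C$.

Let $\exp_0(n)=n$ and $\exp_{s+1}(n)=2^{\exp_s(n)}$. The classes \XS{s} and \XT{s} are defined by the bounds $\exp_s(\poly(n))$, so that \XS{0} is \textsc{Pspace}. Hardness refers to polynomial-time many-one reductions. The set $AP$ is part of the input.

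\section{Alternation, protocols and $\CTLK$}

Let $\Sigma_0$ be the set of propositional formulas. Let $\Sigma_{s+1}$ be the closure of $\Sigma_s\cup\{\neg\varphi\mid\varphi\in\Sigma_s\}$ under $\wedge$, $\vee$ and the operators $\hK_i$. By De Morgan's laws, a formula of depth $k$ can be rewritten in polynomial time as a $\Sigma_{k+1}$ formula of the same depth.

\begin{definition}
The \emph{rank} $r(\varphi)$ of $\varphi\in\EL$ over $\C$ is the least $r$ such that $\varphi$ is equivalent to a $\Sigma_{r+1}$ formula. We put $\bar r(\varphi)=\max(r(\varphi),r(\neg\varphi))$. We call $\varphi$ \emph{trivial} if it is equivalent to a $\Sigma_1$ formula without atoms.
\end{definition}

Over $\SV$, only the valid and the unsatisfiable formulas are trivial. The formula $(K_aK_b)^jp$ has rank $1$ for $j\geq1$: its negation is equivalent to a $\Sigma_1$ formula, and unlike $\Sigma_1$ formulas it can be falsified by adding worlds and edges. Visible alternations may also be redundant. Over $\SV$, all the formulas $(K_b\hK_a)^jp$ with $j\geq 1$ are equivalent.

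Fix a finite set of atoms. We write $u\preceq^h_s v$ if every $\Sigma_s$ formula of depth at most $h$ that holds at the world $u$ holds at the world $v$. These preorders are bounded-depth versions of the nested simulations of \cite{GV92}.

\begin{lemma}\label{lem-order}
\begin{enumerate}
\item[(a)] If $u\preceq^h_{s+1}v$, then $u\preceq^h_sv$ and $v\preceq^h_su$. If $u\preceq^h_0v$, then $u$ and $v$ have the same valuation.
\item[(b)] If $s,h\geq1$, $u\preceq^h_sv$ and $u'\in R_i(u)$, then $u'\preceq^{h-1}_sv'$ for some $v'\in R_i(v)$.
\item[(c)] If $\varphi$ is equivalent to no $\Sigma_s$ formula of depth at most $h$, then some model in $\C$ has worlds $u\preceq^h_sv$ with $u\models\varphi$ and $v\not\models\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) is immediate. Up to equivalence there are finitely many formulas of depth at most $h$, so the conjunction $\chi^h_u$ of those in $\Sigma_s$ that hold at $u$ is a $\Sigma_s$ formula. For (b), $\hK_i\chi^{h-1}_{u'}$ holds at $u$, hence at $v$. For (c), if there were no such pair, even in a disjoint union of two models, then $\varphi$ would be equivalent to the disjunction of the $\chi^h_u$ with $u\models\varphi$.
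\end{proof}

\begin{lemma}\label{lem-bool}
Every $\varphi\in\EL$ is equivalent to a Boolean combination of $\Sigma_d$ formulas, where $d=\bar r(\varphi)$.
\end{lemma}

\begin{proof}
Choose $\Sigma_{d+1}$ formulas equivalent to $\varphi$ and $\neg\varphi$. We consider only formulas over their atoms and of at most their maximal depth. If the lemma fails, there are models $\U,\V\in\C$ and worlds $u\in\U$, $v\in\V$ that agree on $\Sigma_d$, with $u\models\varphi$ and $v\models\neg\varphi$. Take the disjoint union of $\U$ and $\V$. For each $i$, give the successor set $R_i(u)\cup R_i(v)$ to every world of $\U$ whose successor set was $R_i(u)$, and to every world of $\V$ whose successor set was $R_i(v)$. The result is in $\C$.

By induction on formulas, no $\Sigma_d$ formula changes its truth value at any world; for $\hK_i\psi$ we use that $u$ and $v$ agree on it. Since edges were only added, true $\Sigma_{d+1}$ formulas remain true. So $u\models\varphi$ and $v\models\neg\varphi$ still hold, although $u$ and $v$ now have the same valuation and the same successors. This is a contradiction.
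\end{proof}

We now recall the temporal setting of \cite{AMP14}. A \emph{protocol rooted in $w$} is a nonempty set of histories starting with $w$, closed under nonempty prefixes, in which each history has an extension by one event. The logic $\CTLK$ adds to $\CTL$ the state formulas $\hK_i\varphi$. Path quantifiers range over the infinite branches of the current tree, which is initially the protocol. The formula $\hK_i\varphi$ holds at $h$ if $\varphi$ holds at some $h'\in R_i(h)$ in the full forest $\M\E^*$, so its truth does not depend on the protocol. A protocol satisfies a formula if its root does.

To measure alternation, let $\B_0$ be the set of $\CTL$ state formulas. Let $\Sigma^*_{s+1}$ be the closure of $\B_s$ under $\wedge$, $\vee$ and the $\hK_i$. Let $\B_{s+1}$ consist of the $\CTL$ state formulas with $\Sigma^*_{s+1}$ formulas substituted for atoms. Then $\Sigma_{s+1}\subseteq\Sigma^*_{s+1}$, and $\B_k$ contains all Boolean combinations of $\Sigma_k$ formulas and all $\CTLK$ formulas of depth at most $k$.

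\section{DEL-generated models and word predicates}

We first pass from DEL to automata. The following refines the construction of \cite{AMP14} by determinizing only at alternations. This saving is known from automatic and rational structures \cite{Kus09,BG08}, and from positive epistemic specifications \cite{CL10}.

\begin{proposition}\label{prop-upper}
Fix $s\geq0$. Let $m$ be the total size of $\M$, $\E$ and $\varphi$, and let $L(\varphi)$ be the set of histories that satisfy $\varphi$ in $\M\E^*$. In time $\exp_{s+1}(\poly(m))$ one can build a deterministic automaton for $L(\varphi)$ if $\varphi\in\B_s$, and a nondeterministic one if $\varphi\in\Sigma^*_{s+1}$. If $\varphi\in\Sigma_{s+1}$, the states can be stored, and initial states, final states and transitions recognized, in space $\exp_s(\poly(m))$.
\end{proposition}

\begin{proof}
A deterministic automaton $\mathcal H$ that stores the current valuation recognizes the histories. Suppose that a $\CTL$ formula is applied to formulas for which we have complete deterministic automata. Their product with $\mathcal H$ is a finite labelled graph that unfolds to $\M\E^*$. Truth of the formula therefore depends only on the state, and $\CTL$ model checking computes it in time polynomial in the graph and exponential in $m$.

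For $\wedge$ and $\vee$ we use product and union. For $\hK_i\psi$ we run $\mathcal H$ on the input, guess an $R_i$-related word letter by letter, and run the automaton for $\psi$ on that word. At most $m$ such steps raise the number of states to a power $O(m)$, and multiply the length of a state by $O(m)$. This takes us from $\B_s$ to $\Sigma^*_{s+1}$ within the same bound. The subset construction takes us from $\Sigma^*_{s+1}$ to $\B_{s+1}$ at the cost of one exponential. For the space bound, store a subset as a bit vector, and test its transitions and acceptance by enumerating the states of the underlying automaton.
\end{proof}

The rest of this section goes from automata to DEL. A \emph{track} is a binary word. We consider predicates on tuples of tracks of a common length, and read a tuple as a word whose letters are bit vectors. A \emph{succinct automaton} is a deterministic automaton whose states are the valuations of a set of atoms. It is given by an initial valuation, a propositional formula for the next value of each atom on each letter, and a propositional acceptance condition.

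\begin{definition}
A predicate has \emph{level $0$} if it is given by a succinct automaton. It has \emph{level $s+1$} if it is given as $\exists y\,\neg Q(z,y)$, where $Q$ has level $s$ and $y$ is a possibly empty tuple of tracks of the same length as $z$.
\end{definition}

By the prenex rules, each level is closed under $\wedge$ and $\vee$, and each positive level under $\exists$. Predicates of level $s$ and their negations have level $s+1$. In each of our reductions the numbers of free and quantified tracks are constants, and only the automata depend on the input.

\begin{definition}
A \emph{scheme} has a finite set of \emph{sorts}, one of which is the root $\rho$. Each sort has a number of tracks, a level-$0$ predicate on these tracks called its \emph{guard}, and two valuations. For each agent $i$, some pairs of sorts $(\tau,\tau')$ are \emph{$i$-linked} by a set of equalities between tracks of $\tau$ and tracks of $\tau'$.

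The \emph{full model} $\F_n$ has as worlds all pairs $(\tau,z)$, where $z$ is a tuple of tracks of length $n$ for $\tau$. It uses the first valuations, and $(\tau,z)R_i(\tau',z')$ holds if the sorts are $i$-linked and $z,z'$ satisfy the equalities. The \emph{guarded model} $\G_n$ keeps the worlds that satisfy their guards, and uses the second valuations. The scheme is \emph{in $\C$} if all $\F_n$ are.

The scheme \emph{encodes} a predicate $L$ for a goal $\varphi$ if, for all $n$ and all $x$ of length $n$, the world $(\rho,x)$ falsifies $\varphi$ in $\F_n$, and $L(x)$ holds exactly when $(\rho,x)$ belongs to $\G_n$ and satisfies $\varphi$ there.
\end{definition}

\begin{proposition}\label{prop-scheme}
From a scheme in $\C$ one can compute $\M,\E\in\C$, in polynomial time if the number of tracks is bounded, with the following properties. The histories starting in the world $\rho$ are the words $\rho x$ and, when $x$ satisfies the root guard, the words $\rho x\,\mathit{stop}\,\mathit{idle}^j$ with $j\geq0$. Over the atoms of the scheme, the former are bisimilar to $(\rho,x)$ in $\F_{|x|}$ and the latter to $(\rho,x)$ in $\G_{|x|}$. A fresh atom $\mathit{end}$ holds exactly in the latter.
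\end{proposition}

\begin{proof}
Let $\M$ be $\F_0$, whose worlds are the sorts. Add fresh atoms that record the sort and the initial state of its guard automaton, and let $\mathit{end}$ be false. The event model is the disjoint union of three parts, where atoms not mentioned keep their values.
\begin{itemize}
\item The \emph{letter events} $(\tau,a)$ are the worlds of $\F_1$, with its relations. The event $(\tau,a)$ requires sort $\tau$ and $\neg\mathit{end}$, and advances the guard automaton on $a$.
\item The events $\mathit{stop}_\tau$ are related as in $\F_0$. The event $\mathit{stop}_\tau$ requires sort $\tau$, $\neg\mathit{end}$ and acceptance by the guard automaton. It sets $\mathit{end}$ and installs the second valuation of $\tau$.
\item The event $\mathit{idle}$ is related to itself for all agents, and requires $\mathit{end}$.
\end{itemize}
Equality of tracks can be checked letter by letter. Hence the histories with $n$ letter events and no other event form a copy of $\F_n$, and their extensions by a stop event and $j$ idle events form a copy of $\G_n$. Each copy is closed under all relations. In the statement we identify $(\rho,a)$ with $a$ and write $\mathit{stop}$ for $\mathit{stop}_\rho$.
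\end{proof}

In a \emph{tree scheme} the sorts form a tree with edges labelled by agents. The tracks of a child extend those of its parent, and its guard implies that of its parent. If $\tau'$ is an $i$-child of $\tau$, we call each $(\tau',zy)$ an $i$-child of $(\tau,z)$. For $\C=\KK$, we let $R_i$ be the $i$-child relation. For $\C=\SV$, we require consecutive edges to have different labels. The \emph{$i$-anchor} of a world is then its parent if it is an $i$-child, and itself otherwise, and $R_i$ relates the worlds with the same $i$-anchor. In both cases we obtain a scheme in $\C$.

We can now state the main construction.

\begin{proposition}\label{prop-switch}
Fix $r\geq1$, $k\geq0$, and worlds $u\preceq^k_rv$ of a model $\N\in\C$. From a predicate $P(x)$ of level $r$ with a bounded number of tracks, one can compute in polynomial time a tree scheme in $\C$, with boundedly many tracks and root guard $\top$, such that for all $n$ and all $x$ of length $n$, on formulas of depth at most $k$:
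\begin{itemize}
\item in $\F_n$, the world $(\rho,x)$ agrees with $v$;
\item in $\G_n$, it agrees with $v$ if $P(x)$ holds, and with $u$ otherwise.
\end{itemize}
\end{proposition}

\begin{proof}
We generalize the choice between two worlds to a choice along a chain. A \emph{selector} $\sigma$ of \emph{height} $h$ on tracks $z$ consists of:
\begin{itemize}
\item a guard, and a list of predicates $P_1(z),\dots,P_m(z)$ with assigned levels $1\leq\ell_1\leq\dots\leq\ell_m$, where $m\geq0$;
\item a set $D\subseteq\{0,1\}^m$ that contains the all-ones vector $\mathbf 1$, and contains the truth vector $(P_1(z),\dots,P_m(z))$ whenever $z$ satisfies the guard;
\item a map $f$ from $D$ to the worlds of $\N$ such that, in the lexicographic order,
\begin{equation}\label{eq-mono}
\text{if $b<b'$ first differ at position $j$, then } f(b)\preceq^h_{\ell_j}f(b').
\end{equation}
\end{itemize}
Put $\tp(\sigma)=f(\mathbf 1)$. When $z$ satisfies the guard, let $\sigma(z)$ be the image of its truth vector under $f$. By Lemma~\ref{lem-order}(a), all values of $f$ have the same valuation.

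\medskip\noindent\emph{Claim.} For each selector $\sigma$ of height $h\geq1$ and each agent $i$, there is a finite family of selectors $\sigma'$ of height $h-1$, on tracks extending $z$ and with guards implying that of $\sigma$, such that:
\begin{enumerate}
\item[(i)] the worlds $\tp(\sigma')$ form the set $R_i(\tp(\sigma))$;
\item[(ii)] for each $z$ satisfying the guard of $\sigma$, the worlds $\sigma'(z,y)$, over all $\sigma'$ and all $y$ such that $(z,y)$ satisfies the guard of $\sigma'$, form the set $R_i(\sigma(z))$.
\end{enumerate}

We build one selector $\sigma'$ for each $a\in D$ and each $c\in R_i(f(a))$. Its new tracks guess witnesses for the predicates that $a$ declares true. Let $J=\{j\mid a_j=1\}$. For $j\in J$ write $P_j(z)=\exists y_j\,\neg Q_j(z,y_j)$, with fresh tracks $y_j$ and $Q_j$ of level $\ell_j-1$. Keep the old guard and the old list. If $\ell_j=1$, add the conjunct $\neg Q_j$ to the guard. If $\ell_j>1$, insert $Q_j$ in the list, keeping the list sorted by level and placing $Q_j$ \emph{after all old predicates of its own level}.

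We write a vector for the new list as $(b,e)$, where $b$ gives the old coordinates and $e_j$ is the coordinate of $Q_j$. The lexicographic order follows the interleaved list. Let
\[
D'=\{(b,e)\mid b\in D,\text{ and $b_j=1$ for each $j\in J$ such that $\ell_j=1$ or $e_j=0$}\}.
\]
This set contains $\mathbf 1$ and $(a,\mathbf 0)$. Since $\neg Q_j$ implies $P_j$, it also contains the truth vector of every tuple that satisfies the new guard. We need two facts about it.

First, $(a,\mathbf 0)$ is the least element of $D'$. A smaller element $(b,e)$ would first differ from it at the position of some $P_j$ with $j\in J$, and would have $b_j=0$. Then $\ell_j>1$ and $e_j=1$. But $Q_j$ precedes $P_j$, so there is an earlier difference.

Second, if $(b,e)<(b',e')$ first differ at a position of level $s$, then $f(b)\preceq^h_sf(b')$. At an old position this is \eqref{eq-mono}. At a new position, $b$ and $b'$ agree on all old coordinates of level at most $s$. So they are equal, or they first differ, in one direction or the other, at a level greater than $s$. In the latter case we apply \eqref{eq-mono} and Lemma~\ref{lem-order}(a).

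Now list $D'$ in increasing order as $d^0,d^1,\dots$, with $d^t=(b^t,e^t)$. We define $f'(d^t)\in R_i(f(b^t))$ inductively, starting with $f'(d^0)=c$. Let $s\geq1$ be the level of the first difference between $d^t$ and $d^{t+1}$. By the second fact and Lemma~\ref{lem-order}(b), we can choose $f'(d^{t+1})\in R_i(f(b^{t+1}))$ with $f'(d^t)\preceq^{h-1}_sf'(d^{t+1})$. If two elements of $D'$ first differ at some position, then consecutive elements between them first differ at that position or later. Hence $f'$ satisfies \eqref{eq-mono} at height $h-1$, by transitivity and Lemma~\ref{lem-order}(a). This defines $\sigma'$.

By construction $\tp(\sigma')\in R_i(\tp(\sigma))$, and $\sigma'(z,y)\in R_i(\sigma(z))$ whenever it is defined. If $z$ satisfies the old guard and has truth vector $a$, choose each $y_j$ so that $Q_j$ fails. Then the new guard holds, the new truth vector is $(a,\mathbf 0)$, and $\sigma'(z,y)=c$. This gives (ii). To obtain (i), add for each $c\in R_i(\tp(\sigma))$ the selector with empty list, value $c$ and guard $\bot$. These do not affect (ii), and the claim is proved.

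\medskip
The sorts of the scheme are selectors. The root has height $k$, guard $\top$, the list consisting of $P$ alone, $D=\{0,1\}$, $f(0)=u$ and $f(1)=v$. Each sort of positive height receives the family of the claim as its $i$-children, for every agent $i$; over $\SV$ we omit $i$ if the sort is itself an $i$-child. Both valuations of a sort are the common valuation of its values. The tree and the numbers of tracks do not depend on the automaton underlying $P$. Each guard is a conjunction of constants and of boundedly many copies of that automaton or its complement. The construction is therefore polynomial.

Label $(\sigma,z)$ by $\tp(\sigma)$ in $\F_n$, and by $\sigma(z)$ in $\G_n$. In either model, consider a world of height $h\geq1$ with label $w$. Its $R_i$-successors have height at least $h-1$, and their labels form the set $R_i(w)$. Over $\KK$ this is (i) or (ii). Over $\SV$ the successors are the $i$-anchor and its $i$-children. If the anchor has label $w'$, their labels form $\{w'\}\cup R_i(w')=R_i(w')$, a class that contains $w$. Induction on formulas now shows that a world of height $h$ agrees with its label up to depth $h$.
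\end{proof}

It remains to supply hard predicates. We use nested counters, an idea of Stockmeyer \cite{Sto74}. A position is coded by a track with a single $1$. Let $N_1=2^n$ and $N_{s+1}=N_s2^{N_s}$, so that $N_s\geq\exp_s(n)$.

\begin{lemma}\label{lem-dist}
Fix $s\geq1$, and let $\Dist_s(p,q)$ say that $p,q$ are positions with $q=p+N_s$. Both $\Dist_s$ and its negation have definitions of level $s$ computable in time $\poly(n)$.
\end{lemma}

\begin{proof}
For $s=1$ a succinct automaton counts the distance. For the induction step, let $\mathrm{Count}(p,Y,Z)$ be the conjunction of the following conditions, where the $1$'s of the track $Y$ mark the starts of blocks.
\begin{itemize}
\item A block starts at $p$, and $Z$ is zero on that block.
\item For all $q'>p'\geq p$ such that a block starts at $p'$: the next block starts at $q'$ if and only if $\Dist_s(p',q')$.
\item For all $q'>p'\geq p$ with $\Dist_s(p',q')$: $Z(q')\neq Z(p')$ if and only if $Z$ is $1$ at all positions before $p'$ in the block of $p'$.
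\end{itemize}
By induction, $\neg\mathrm{Count}$ has level $s$. For each $p$, tracks satisfying $\mathrm{Count}$ exist and are unique from $p$ on. They cut the suffix into blocks of length $N_s$, the last possibly truncated, which count $0,1,2,\dots$ modulo $2^{N_s}$. Thus $q=p+N_{s+1}$ exactly when $q$ is the first block start after $p$ that follows a block of ones. This is a fixed regular condition $H(p,q,Y,Z)$. On tracks that code positions, which is again a regular condition, $\exists YZ\,(\mathrm{Count}\wedge H)$ defines $\Dist_{s+1}$ and $\exists YZ\,(\mathrm{Count}\wedge\neg H)$ defines its negation.
\end{proof}

In the \emph{word game} for a predicate $L$ on one track, Controller and Environment alternately append a bit to an initially empty word. Controller starts, and on her turn she may stop instead. She wins if she stops on a word that satisfies $L$.

\begin{lemma}\label{lem-hard}
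Fix $r\geq1$ and a language $X$.
\begin{enumerate}
\item[(a)] If $X$ is in \XS{r}, one can compute from $\omega$ in polynomial time a predicate $P$ of level $r$ such that $\omega\in X$ if and only if $\neg P$ is satisfiable.
\item[(b)] If $X$ is in \XT{(r+1)}, one can compute from $\omega$ in polynomial time predicates $P,P'$ of level $r$ such that $\omega\in X$ if and only if Controller wins the word game for $\neg P$, if and only if she wins the word game for $P'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a one-tape machine for $X$ that uses space $\exp_r(\poly(|\omega|))$, deterministic in (a) and alternating in (b) \cite{CKS81}. Each configuration has two possibly equal successors, indexed by two \emph{choice letters}, and halting configurations repeat. Choose $n=\poly(|\omega|)$ so that configurations fit in $N_r-1$ cells. A cell holds a tape symbol and possibly the state.

A \emph{transcript} is an infinite word $b_0c_0b_1c_1\cdots$, where the $b_j$ are choice letters, $c_0$ is the initial configuration, and $c_{j+1}$ is the $b_{j+1}$-successor of $c_j$. We code letters by vectors of a fixed number $\kappa$ of bits, so that each vector codes some letter. Positions $p<q$ of a word $x$ \emph{pass the local test} if $x(p)$ and $x(q)$ are both choice letters, or if $x(p)$ is a cell and $x(q)$ is the cell that the machine produces from $x(p-1)x(p)x(p+1)$ under the last choice letter before $q$. This is a fixed regular condition. A nonempty word $x$ is a prefix of a transcript exactly when:
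\begin{itemize}
\item it starts with a choice letter, and the maximal block of cells after that letter is a prefix of the initial configuration padded with blanks;
\item for each choice position $p$ and each $q>p$, $q$ is the next choice position if and only if $\Dist_r(p,q)$;
\item all $p,q$ with $\Dist_r(p,q)$ pass the local test.
\end{itemize}
By Lemma~\ref{lem-dist}, the predicate $\mathrm{Err}(x)$, ``$x$ is not a prefix of a transcript'', has level $r$. Let $\mathrm{Acc}(x)$ say that $x$ contains an accepting state. Put $P=\mathrm{Err}\vee\neg\mathrm{Acc}$ and $P'=\mathrm{Err}\vee\mathrm{Acc}$. This proves (a).

For (b), Controller owns the existential states and Environment the universal ones. The \emph{writer} is Controller in the game for $\neg P$, and Environment in the game for $P'$. Each complete round of $2\kappa$ bits is decoded as the letter given by the writer's $\kappa$ bits, with one exception. If that letter is a choice letter and the last state written belongs to the other player, then the other player's first bit in the round determines the choice letter.

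Composing with this finite-state decoding preserves levels: the underlying automaton takes one step at the end of each round, and ignores the quantified tracks elsewhere. The writer can always continue a transcript, and an error is permanent. So an error by the writer loses the game for the writer, in both games. If $\omega\in X$, Controller follows an accepting strategy of the machine, and stops once her target holds. If $\omega\notin X$, Environment makes choices that avoid accepting configurations forever, and writes correctly if he is the writer. The target then never holds.
\end{proof}

\section{Epistemic planning}

\begin{definition}[Propositional epistemic planning problem]
Given $\M,\E\in\C$, a world $w$, a set $E_0$ of events and a goal $\varphi$, decide whether there is a \emph{plan}, that is, a word $\pi\in E_0^*$ such that $w\pi$ is a history satisfying $\varphi$. We write $\Plan_\C(\varphi)$ for the problem in which $\varphi$ is fixed.
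\end{definition}

Without postconditions the problem is \textsc{Pspace}-complete \cite{CMS16}. With postconditions, \cite{AMP14} gives a \XT{(k+1)} bound at depth $k$, together with an automaton for the set of all plans. We obtain the following.

\begin{theorem}\label{th-plan}
Let $\C\in\{\KK,\SV\}$, and let $\varphi\in\EL$ have rank $r$ over $\C$. If $\varphi$ is trivial, $\Plan_\C(\varphi)$ is in polynomial time. Otherwise it is \XS{r}-complete. The rank is computable from $\varphi$.

Moreover, a nondeterministic automaton for the set of all plans can be built in $(r+1)$-fold exponential time. For $r\geq1$ there are solvable instances of size $\poly(n)$ on which every plan, and hence every such automaton, has size at least $\exp_{r+1}(n)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop-upper} to a $\Sigma_{r+1}$ formula equivalent to $\varphi$. Reading $w$ first and then keeping only the letters of $E_0$ gives the automaton of plans. Guessing an accepting run state by state, and applying Savitch's theorem, gives membership in \XS{r}.

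Let $k$ be the depth of $\varphi$. Let $r'$ be least such that $\varphi$ is equivalent to a $\Sigma_{r'+1}$ formula of depth at most $k$ over the atoms of $\varphi$. Then $r\leq r'\leq k$. The number $r'$ is computable, because equivalence is decidable and the finitely many candidates, up to equivalence, can be generated by saturation.

Suppose that $r'\geq1$. Lemma~\ref{lem-order}(c) gives $u\preceq^k_{r'}v$ with $u\models\varphi$ and $v\not\models\varphi$. For $P$ of level $r'$, the scheme of Proposition~\ref{prop-switch} then encodes $\neg P$ for $\varphi$. In the instance of Proposition~\ref{prop-scheme}, with all events available, the plans are exactly the words $x\,\mathit{stop}\,\mathit{idle}^j$ with $\neg P(x)$. By Lemma~\ref{lem-hard}(a), $\Plan_\C(\varphi)$ is \XS{r'}-hard, and the space hierarchy theorem forces $r=r'$. This equality also holds when $r'=0$. For the length bound, use a machine that counts to $\exp_{r+1}(|\omega|)$ in binary before accepting. Every plan then contains its whole computation.

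Suppose that $r=0$ and $\varphi$ is not trivial. Then $\varphi$ is not equivalent to the result of replacing all atoms by $\bot$ in its $\Sigma_1$ form. So some pointed frame of $\C$ has one valuation that falsifies $\varphi$ and another that satisfies it. Take its worlds as sorts, with these two valuations, one track each, and equality of tracks along its edges. Give all sorts the same guard, which stores a configuration of a polynomial-space machine, performs one step per letter, and tests for acceptance. This scheme encodes its guard for $\varphi$, so the problem is \textsc{Pspace}-hard.

Finally, the map sending a history to its first letter preserves the relations, hence preserves $\Sigma_1$ formulas without atoms. For trivial $\varphi$, a plan therefore exists if and only if $w\models\varphi$.
\end{proof}

\begin{corollary}\label{cor-depth}
Let $k\geq0$, and assume at least two agents if $\C=\SV$. There is a goal $\theta_k$ of depth $k$ and rank $k$. When the goal is part of the input, propositional epistemic planning is \XS{k}-complete, both for goals of depth at most $k$ and for goals in $\Sigma_{k+1}$.
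\end{corollary}

\begin{proof}
The upper bound follows as above, since Proposition~\ref{prop-upper} is uniform in $\varphi$. Choose agents $i_0,i_1,\dots$, with $i_j\neq i_{j+1}$ over $\SV$, and distinct atoms $q_j$. Put
\[
\chi_0=\bot,\qquad \chi_{j+1}=\hK_{i_j}(q_j\wedge\neg\chi_j),\qquad \theta_k=q_k\wedge\neg\chi_k.
\]
For $k=0$, Theorem~\ref{th-plan} applies directly. For $k\geq1$, let $P_k$ have level $k$, and write $P_{j+1}(z)=\exists y_j\,\neg P_j(z,y_j)$ for $j<k$. Take the tree scheme with sorts $\rho=\tau_k,\dots,\tau_0$, where $\tau_j$ is an $i_j$-child of $\tau_{j+1}$ and adds the tracks $y_j$. The two valuations of $\tau_j$ are $\emptyset$ and $\{q_j\}$. The guard of $\tau_0$ is $\neg P_0$, and the other guards are $\top$.

By induction on $j\geq1$, $\chi_j$ holds at $(\tau_j,z)$ in $\G_n$ if and only if $P_j(z)$. So the scheme encodes $\neg P_k$ for $\theta_k$, and $\Plan_\C(\theta_k)$ is \XS{k}-hard. By Theorem~\ref{th-plan} and the space hierarchy theorem, $r(\theta_k)=k$.
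\end{proof}

We next ask which goals outside $\EL$ remain decidable. A \emph{regular goal} is a bisimulation-invariant property of finite pointed S5 models that is definable in monadic second-order logic (MSO). All formulas with common knowledge, and all formulas of the modal $\mu$-calculus, define regular goals. At a history with $n$ events, the goal is evaluated in $\M\E^n$. Common knowledge is known to cause undecidability under perfect recall \cite{Mey98}. Here this happens for every regular goal that goes beyond $\EL$.

\begin{theorem}\label{th-undec}
If a regular goal $\varphi$ is not equivalent over finite S5 models to a formula of $\EL$, then $\Plan_{\SV}(\varphi)$ is undecidable.
\end{theorem}

\begin{proof}
We first extract from $\varphi$ a chain of models that can be pumped, and then use the chain to verify a computation.

\emph{Locating a deep difference.} Let $k$ be large. There are finite pointed S5 models $(\U,u)\models\varphi$ and $(\V,v)\not\models\varphi$ that agree up to depth $k$, since otherwise $\varphi$ would be a finite disjunction of formulas of depth at most $k$. Build a tree labelled by pairs of worlds, with root label $(u,v)$. Consider a node at depth $t<k$ with label $(u',v')$. For each agent $i$ such that it is not an $i$-child, give it one $i$-child for each pair in $R_i(u')\times R_i(v')$ that agrees up to depth $k-t-1$. As in Lemma~\ref{lem-order}(b), these pairs project onto both $R_i(u')$ and $R_i(v')$. Give each node the common valuation of its pair, and define S5 relations by anchors.

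To \emph{cap with $\U$} an $i$-child at depth $k$ with label $(u',v')$, add a fresh copy of $\U$, and for each $j\neq i$ put the node in the $j$-class of the copy of $u'$. Capping with $\V$ is symmetric. If all nodes at depth $k$ are capped with $\U$, the projection to $\U$ maps classes onto classes, so it is a bisimulation and the root satisfies $\varphi$. If all are capped with $\V$, the root falsifies $\varphi$. Changing the caps one at a time, we find a model of $\varphi$ and a model of $\neg\varphi$ that differ only in the cap of one node. Let $z_0,\dots,z_k$ be the branch to that node, with $z_t$ an $i_t$-child.

\emph{Pumping.} For $t\geq1$, let $S_t$ and $T_t$ be the parts of these two models from $z_t$ downwards, including caps and pointed at $z_t$. The $i_t$-class of $z_t$ lies in the upper part, and its other classes lie in the lower part. The two parts share only $z_t$, and each edge lies within one of them.

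Let $\equiv$ be MSO-equivalence of pointed structures at the quantifier rank of $\varphi$. It has finite index. Moreover, when two structures are glued at one point, replacing one by an $\equiv$-equivalent structure preserves the $\equiv$-class of the whole (see \cite{Mak04}). For $k$ large enough there are thus $1\leq t<t'\leq k$ with $S_t\equiv S_{t'}$, $T_t\equiv T_{t'}$ and $i_t=i_{t'}$. Call this agent $i$.

Let $A$ be the part above $z_t$, with \emph{exit} $z_t$. Let $B$ be the part between $z_t$ and $z_{t'}$, with \emph{entry} $z_t$ and exit $z_{t'}$. Let $S=S_{t'}$ and $T=T_{t'}$, with entry $z_{t'}$. All entries and exits have the same valuation. An entry is alone in its $i$-class, and an exit is alone in its other classes. So gluing exits to entries, which we write by juxtaposition, produces S5 models. From $BS\equiv S$ and $BT\equiv T$ we get
\begin{equation}\label{eq-pump}
AB^mS\models\varphi\quad\text{and}\quad AB^mT\not\models\varphi\qquad\text{for all }m\geq0.
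\end{equation}

\emph{The reduction.} Fix a deterministic machine with a one-way infinite tape and an undecidable language, and let $\omega$ be an input. We use the letters and the local test from Lemma~\ref{lem-hard}, with the convention that a head leaving its row disappears. Call $x$ \emph{well formed} if it contains an accepting state and starts with a choice letter, the initial configuration on $\omega$ padded with some blanks, and a second choice letter. Let $N$ be the position of that second letter, counting from $0$. The machine accepts $\omega$ if and only if there is a well-formed $x$ in which all pairs of positions $(p,p+N)$ pass the local test.

Let a track $y$ mark two positions $p<q$ of $x$. The \emph{kind} of $(x,y)$ is $T$ if they fail the local test, $S$ if they pass it and $q$ is the last position, and $B$ otherwise. We define a scheme that has a copy of $A$ for each $x$, and copies of $B$, $S$ and $T$ for each $(x,y)$.

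Each world of the four pieces, other than an entry or exit, is a sort, and its tracks are the index of its copy. The root is $z_0$ and its guard is well-formedness. The other sorts of this type have guard $\top$. For $X\in\{A,B\}$ and $Y\in\{B,S,T\}$ there is also a \emph{junction} sort $(X,Y)$, with tracks $x,y,y'$, where $y$ is omitted if $X=A$. For agent $i$ a junction stands for the exit of the copy of $X$ indexed by $x$ or $(x,y)$. For the other agents it stands for the entry of the copy of $Y$ indexed by $(x,y')$. Two worlds are $j$-related if, for agent $j$, they stand for $j$-related worlds of the same copy. These relations are equivalences given by equalities of tracks. The second valuations are inherited from the pieces.

The guard of $(X,Y)$ requires $(x,y')$ to have kind $Y$. If $X=A$, it also requires $y'$ to mark $0$ and $N$. If $X=B$, it also requires $(x,y)$ to have kind $B$, and $y'$ to be $y$ shifted one position to the right. All guards are regular conditions.

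Let $x$ be well formed, of length $n$. In $\G_n$ each copy has at most one entry junction. The copy of $A$ indexed by $x$, and each copy of $B$ whose index has kind $B$, has exactly one exit junction. Following these junctions from the root, we visit the pairs $(0,N),(1,N+1),\dots$ until a test fails or the word ends. The worlds of the visited copies form a submodel closed under all relations. It is isomorphic to some $AB^mS$ if all tests succeed, and to some $AB^mT$ otherwise. By \eqref{eq-pump}, $(\rho,x)$ satisfies $\varphi$ in $\G_n$ exactly when all tests succeed.

It remains to make $\varphi$ false in $\F_n$. Replace the sorts by pairs $(\tau,v')$ with $v'\in\V$, related componentwise, with root $(z_0,v)$. The first valuation comes from $v'$. The tracks, guard and second valuation come from $\tau$. As all relations are reflexive, projection is a bisimulation from the new full model to $\V$, and from the new guarded model to the old one. Proposition~\ref{prop-scheme} now gives an S5 instance that has a plan if and only if the machine accepts $\omega$.
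\end{proof}

\section{Epistemic protocol synthesis}

\begin{definition}[Epistemic protocol synthesis problem \cite{AMP14}]
Given $\M,\E\in\C$, a world $w$ and a $\CTLK$ formula, decide whether some protocol rooted in $w$ satisfies the formula, and if so construct one.
\end{definition}

A protocol can be required to reach a goal whatever an environment does. For $\varphi\in\EL$ and atoms $\mathit{env},\mathit{bit},\mathit{end}$ that do not occur in $\varphi$, let
\[
\Force(\varphi)=\mathbf{AG}\bigl(\mathit{env}\to(\mathbf{EX}\,\mathit{bit}\wedge\mathbf{EX}\,\neg\mathit{bit})\bigr)\wedge\mathbf{AF}(\mathit{end}\wedge\varphi).
\]

\begin{theorem}\label{th-proto}
Let $\C\in\{\KK,\SV\}$ and $k\geq0$. Epistemic protocol synthesis with propositional events is:
\begin{enumerate}
\item[(a)] in \XT{\max(2,k+1)} for specifications in $\B_k$, whatever their depth;
\item[(b)] \XT{(d+1)}-complete for the fixed specification $\Force(\varphi)$, for each $\varphi\in\EL$ with $d=\bar r(\varphi)\geq1$;
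\item[(c)] \XT{\max(2,k+1)}-complete for specifications of depth at most $k$, assuming at least two agents if $\C=\SV$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $m$ be the input size. The maximal subformulas of the form $\hK_i\psi$ are in $\B_k$, and their truth does not depend on the protocol. Take the product of $\mathcal H$ with their deterministic automata from Proposition~\ref{prop-upper}, and treat these subformulas as atoms. We must then find a leafless subtree of the unfolding of a graph of size $\exp_{k+1}(\poly(m))$ that satisfies a $\CTL$ formula.

We use two classical results \cite{EJ99,KVW01}. A $\CTL$ formula of size $\poly(m)$, over trees of a given arity at most $m$, translates in doubly exponential time to a nondeterministic Rabin tree automaton with $2^{\poly(m)}$ pairs. Nonemptiness of a Rabin tree automaton of size $N$ with $p$ pairs is decidable in time $(Np)^{O(p)}$, which also suffices to build a regular witness.

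Represent a subtree by marking nodes in the full tree of event sequences, and relativize the path quantifiers to marked branches. A product of the Rabin automaton with our graph checks the labels, and checks that the marked nodes form a protocol. The total time is
\[
\bigl(\exp_{k+1}(\poly(m))\cdot\exp_2(\poly(m))\bigr)^{2^{\poly(m)}}=\exp_{\max(2,k+1)}(\poly(m)).
\]

(b) By Lemma~\ref{lem-bool} we can rewrite $\Force(\varphi)$ in $\B_d$, so (a) gives the upper bound. For the lower bound, let $h$ be the depth of $\varphi$, and take $P,P'$ of level $d$ from Lemma~\ref{lem-hard}(b). One of $\varphi$ and $\neg\varphi$ is not equivalent to a $\Sigma_d$ formula, so Lemma~\ref{lem-order}(c) gives worlds $u\preceq^h_dv$ that disagree on $\varphi$. If $u\models\varphi$, apply Proposition~\ref{prop-switch} to $P$ and put $L=\neg P$. Otherwise apply it to $P'$ and put $L=P'$. In the instance given by Proposition~\ref{prop-scheme}, the histories from $\rho$ that satisfy $\mathit{end}\wedge\varphi$ are exactly the words $\rho x\,\mathit{stop}\,\mathit{idle}^j$ with $L(x)$.

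Let $\mathit{env}$ be initially false. Let the two letter events of the root sort flip $\mathit{env}$ and store their letter in $\mathit{bit}$, and add $\neg\mathit{env}$ to the precondition of $\mathit{stop}_\rho$. The plays of a winning strategy for Controller in the word game for $L$, each continued by $\mathit{idle}$ forever, form a protocol that satisfies $\Force(\varphi)$. Conversely, a protocol that satisfies $\Force(\varphi)$ contains both moves at each turn of Environment. So Controller can keep the play inside it, and each of its branches stops on a word satisfying $L$. Lemma~\ref{lem-hard}(b) gives hardness.

(c) The upper bound is (a). For $k\geq1$, apply (b) to the goal $\theta_k$ of Corollary~\ref{cor-depth}, for which $\bar r(\theta_k)=k$. For $k=0$ we reduce from two-player games on finite graphs without dead ends and with an LTL objective $\psi$, which are \XT{2}-complete \cite{PR89,ALM03}. Use one world, an atom for each vertex, an event for each edge that moves the current vertex along it, and identity relations. The specification is the conjunction of $\mathbf A\psi$ with the formulas $\mathbf{AG}(q\to\mathbf{EX}\,q')$, for all edges $(q,q')$ that leave a vertex of the opponent. As in (b), a protocol exists exactly when the first player wins.
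\end{proof}

The same reduction applies to the controller synthesis problem of \cite{MPS19}, where two players alternately choose events and the first wants to reach an epistemic goal. Start from the scheme of Corollary~\ref{cor-depth} for the predicate $P$ of Lemma~\ref{lem-hard}(b). Give each player a separate copy of the event model, and remove the stop events from the copy of Environment. Controller can force $\theta_k$ exactly when she wins the word game for $\neg P$. Hence the \XT{(k+1)} bound of \cite[Theorem~14]{MPS19} is optimal for each $k\geq1$.

\section{Discussion}

We have shown that, for propositional events, the cost of a nontrivial epistemic goal is determined by the alternation needed to express it. Over S5, Theorems~\ref{th-plan} and~\ref{th-undec} classify all regular goals: each is trivial, complete for exactly one class \XS{r}, or undecidable. Theorem~\ref{th-undec} does not carry over as stated to arbitrary relations. The goal ``there is an infinite $R_i$-path'' is not expressible in $\EL$, yet it can be reached only if it holds initially. Our lower bounds use postconditions and an unbounded supply of auxiliary atoms.

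Two directions remain open. The first is to extend Proposition~\ref{prop-switch} to other frame classes. For preorders, transitivity makes the deepest nodes of a tree scheme visible from its root, and our induction on height no longer applies. The second is to classify all fixed $\CTLK$ specifications. Theorem~\ref{th-proto} does this only for those of the form $\Force(\varphi)$ with $\bar r(\varphi)\geq1$.

\end{document}
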